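# ON THE MULTIPLIER RULE FOR EQUALITY CONSTRAINTS WHICH ARE APPROXIMATELY CONTINUOUS IN HAUSDORFF CONTENT

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction.

Tagawa [1] gave a multiplier rule for the problem (P) of minimizing $f(x)$ under the constraints $x\in A$, $g(x)\in B$ and $h(x)=0$. Here $A$ lies in a Banach space $X$, $B$ is a closed convex cone with interior points, and $h$ takes values in $R^m$. His proof applies Brouwer's theorem to a mapping built from $h$, and so it tacitly requires $h$ to be continuous near the solution $\bar x$. The rules of Halkin [2], Ioffe [3], Blot [4] and Yilmaz [5] also assume this continuity, and Fernández [6] showed that it cannot simply be omitted.

In this paper we replace continuity by approximate continuity. Suppose, for instance, that $X=R^n$ with $n>m$, that $A$ is convex with interior points, and that the data are differentiable at $\bar x$. We prove that the rule holds if, at each point $x$ near $\bar x$, the mapping $h$ is continuous up to sets whose $(n-m+1)$-dimensional Hausdorff content has density zero at $x$. We also prove that no larger dimension will do. These sets vary with $x$ and are too large for an $m$-dimensional simplex to avoid. In fact, $h$ may be discontinuous on every surface on which the classical argument could be carried out. In a Banach space our hypotheses are imposed on finite-dimensional sections.

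Section 2 contains the main tool, a theorem of Brouwer type for mappings with no continuity at all. Section 3 gives the multiplier rule and its sharpness. In Section 4 we apply the rule to constraints defined by potentials and by Sobolev mappings.

## § 2. Preliminaries.

In this section $1\le m<n$ and
$$d=n-m+1 .$$
We write $U(x,r)$ for an open ball of $R^n$ and $K[r]$ for the closed $r$-neighborhood of a compact set $K$. For $0<e\le n$, the Hausdorff content $\mathcal H^e_\infty(T)$ is the infimum of $\sum\rho_i^e$ over the countable covers of $T$ by balls $U(x_i,\rho_i)$. It is subadditive and has the same null sets as the Hausdorff measure $\mathcal H^e$. Sets and mappings are not assumed to be measurable.

DEFINITION 2.1. A set $T$ is *$e$-sparse at $x$* if $\mathcal H^e_\infty(T\cap U(x,r))=o(r^e)$ as $r\to0$. A mapping $\varphi$ is *$e$-approximately continuous at $x$* if $\{y : |\varphi(y)-\varphi(x)|>\delta\}$ is $e$-sparse at $x$ for every $\delta>0$. For a function $\omega\ge0$, we write $\omega(u)=o_e(|u|)$ if $\{u : \omega(u)>\delta|u|\}$ is $e$-sparse at $0$ for every $\delta>0$.

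These conditions become weaker as $e$ increases, because $(\mathcal H^e_\infty)^{1/e}$ is nonincreasing in $e$. For $e=n$ we obtain ordinary approximate continuity.

DEFINITION 2.2. For $\varphi:R^n\to R^m$ and a unit vector $\beta\in R^m$, put $T_\beta=\{y : \beta\cdot\varphi(y)\le0\}$ and
$$\Delta(x)=\limsup_{r\to0}\ \inf_{|\beta|=1}\ r^{-d}\,\mathcal H^d_\infty\big(T_\beta\cap U(x,r)\big).$$
We call $x$ an *essential zero* of $\varphi$ if $\Delta(x)>0$.

None of these notions depends on the choice of the Euclidean norm in $R^n$. If $\varphi$ is $d$-approximately continuous at an essential zero $x$, then $\varphi(x)=0$. Otherwise $T_\beta$ would be $d$-sparse at $x$ for $\beta=\varphi(x)/|\varphi(x)|$.

Let $I=[-1,1]^m$. A *grid* is a subdivision of $I$ into equal closed dyadic cubes. Let $\gamma:I\to R^n$ be continuous, let $F$ be a finite union of $j$-dimensional faces of a grid, and let $T\subset R^n$. We define the *load* at scale $\tau$ by
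$$\ell_\tau(\gamma,F,T)=\tau^{j-n}\,\mathcal H^{n-j}_\infty\big(T\cap\gamma(F)[\tau]\big).$$
For fixed $j$, the load is monotone and subadditive both in $F$ and in $T$.

The first lemma moves each face off an obstacle of small load, in such a way that the load becomes negligible at suitable finer scales. The latter property will allow us to repeat the operation without loss in the constants.

LEMMA 2.1. *There is $\kappa=\kappa(n)>0$ with the following property. Let $\gamma:I\to R^n$ be Lipschitz, let $r>0$, and take a grid whose edge $a$ satisfies $a\operatorname{Lip}\gamma\le r$. For each face $F$ of dimension $m-1$ or $m$, let a set $T_F$ be given with $\ell_{2r}(\gamma,F,T_F)<\kappa$. Then there is a Lipschitz mapping $\gamma':I\to R^n$ such that $|\gamma'-\gamma|\le r$ and*
$$\gamma'(F)\cap T_F=\emptyset\ \text{ for all }F,\qquad \liminf_{\tau\to0}\sum_F\ell_\tau(\gamma',F,T_F)=0 .$$

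PROOF. Attach to the vertices $v$ of the grid independent random vectors $\xi_v$, uniformly distributed in $U(0,r)$. Let $\gamma'$ be $\gamma$ plus the piecewise multilinear interpolation of the $\xi_v$. Then $|\gamma'-\gamma|\le r$ and $\operatorname{Lip}\gamma'\le(1+2m)r/a$. The restriction of $\gamma'$ to a face depends only on the vectors at the vertices of that face.

Fix a face $F$ of dimension $j$, and put $e=n-j$. We claim that, for some $c=c(n)\ge1$,
$$\Pr\{\operatorname{dist}(x,\gamma'(F))\le\rho\}\le c\,(\rho/r)^{e}\qquad(x\in R^n,\ \rho>0).\tag{2.1}$$
We may assume $\rho<r$. By the Lipschitz bound, $F$ contains a fixed set of $O((r/\rho)^j)$ points whose image is always $\rho$-dense in $\gamma'(F)$. At each such point $s$, some vertex has interpolation weight at least $2^{-m}$. Conditioning on the other vertices, we get
$$\Pr\{|\gamma'(s)-x|\le2\rho\}\le(2^{m+1}\rho/r)^n .$$
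Summation over $s$ proves (2.1).

Cover $T_F\cap\gamma(F)[2r]$ by balls $U(x_i,\rho_i)$ with $\sum\rho_i^e<\kappa(2r)^e$. Let $\mathcal A_F$ be the event that $\operatorname{dist}(x_i,\gamma'(F))\le2\rho_i$ for some $i$. By (2.1), $\Pr\mathcal A_F\le4^nc\kappa$. At most $5^m$ faces share a vertex with $F$, and $\mathcal A_F$ is independent of the family of events belonging to the other faces.

We use the local lemma of Erdős and Lovász [7]. It concerns finitely many events of probability at most $p$, each independent of the family of all but at most $D$ others. If $D\ge1$ and $4pD\le1$, then with positive probability none of them occurs. Thus, for $\kappa=(4\cdot20^nc)^{-1}$, the event $\mathcal G$ that no $\mathcal A_F$ occurs has positive probability. On $\mathcal G$ we have $\gamma'(F)\cap T_F=\emptyset$ for all $F$.

Let $\tau\le r$, so that $\gamma'(F)[\tau]\subset\gamma(F)[2r]$. If $\mathcal G$ occurs and $U(x_i,\rho_i)$ meets $\gamma'(F)[\tau]$, then
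$$2\rho_i<\operatorname{dist}(x_i,\gamma'(F))\le\rho_i+\tau .$$
Hence $\rho_i<\tau$, and the distance is at most $2\tau$. On $\mathcal G$ we therefore have
$$\ell_\tau(\gamma',F,T_F)\le Z_{F,\tau}:=\tau^{-e}\sum_{\rho_i<\tau}\rho_i^e\ \mathbf 1\{\operatorname{dist}(x_i,\gamma'(F))\le2\tau\}.$$
By (2.1), the expectation of $Z_{F,\tau}$ is at most $c(2/r)^e\sum_{\rho_i<\tau}\rho_i^e$, which tends to $0$ with $\tau$. So $\sum_FZ_{F,\tau}\to0$ almost surely along some sequence $\tau\to0$. Almost every outcome in $\mathcal G$ has the required properties. Q. E. D.

LEMMA 2.2. *Let $\varphi:R^n\to R^m$ be an arbitrary mapping, let $\sigma:I\to R^n$ be Lipschitz, and let $r>0$. Let $S,T\subset R^n$ satisfy*
$$\mathcal H^{d-1}_\infty(S)<\kappa r^{d-1},\qquad \mathcal H^{d}_\infty(T)<\kappa r^{d},$$
*and suppose that*
$$s\cdot\varphi(x)<0\quad\text{whenever } s\in\partial I,\ |x-\sigma(s)|\le2r,\ x\notin T.\tag{2.2}$$
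*Then $\sigma(I)[2r]\setminus S$ contains an essential zero of $\varphi$.*

PROOF. Replacing $S$ by a union of covering balls, we may assume that $S$ is open. Then $N_0=\sigma(I)[2r]\setminus S$ is compact. Suppose that it contains no essential zero.

*Step 1: a rank for compact sets.* Put $\varepsilon=3^{-n-1}\kappa$. Let $D_j$ be the set of points $x$ such that every $\rho\in(0,1/j]$ admits a unit vector $\beta$ with
$$\mathcal H^d_\infty(T_\beta\cap U(x,\rho))\le\varepsilon\rho^d .$$
The sets $D_1,D_2,\dots$ cover $N_0$.

We define decreasing compact sets $N_\lambda$, indexed by ordinals. If $N_\lambda\ne\emptyset$, Baire's theorem gives an integer $j(\lambda)$ and a nonempty relatively open subset of $N_\lambda$ contained in $\overline{D_{j(\lambda)}}$. We remove this subset to obtain $N_{\lambda+1}$. At limit ordinals we take intersections. The sets eventually become empty, and
$$N_\lambda\setminus N_{\lambda+1}\subset\overline{D_{j(\lambda)}}.\tag{2.3}$$
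Let $K\subset N_0$ be nonempty and compact. By compactness, the first $\lambda$ with $K\cap N_\lambda=\emptyset$ is a successor. So there is a largest $\lambda$ with $K\cap N_\lambda\ne\emptyset$, which we call the *rank* of $K$.

*Step 2: configurations.* Consider a Lipschitz mapping $\gamma:I\to R^n$ with $\max|\gamma-\sigma|<2r$. Consider also a finite family $\mathcal Q$ of dyadic cubes in $I$ with disjoint interiors, each labelled by a unit vector $\beta_Q$. To these we associate the pairs
$$(I,S),\qquad(\partial I,T),\qquad(\partial Q,T_{\beta_Q})\quad(Q\in\mathcal Q).\tag{2.4}$$
We call $(\gamma,\mathcal Q)$ a *configuration* if $\gamma(F)\cap W=\emptyset$ for each pair $(F,W)$ in (2.4), and the sum of their loads $\ell_\tau(\gamma,F,W)$ has lower limit $0$ as $\tau\to0$.

A configuration with $\mathcal Q=\emptyset$ exists. To see this, apply Lemma 2.1 to $\sigma$ and a fine grid, with $T_F=S$ for the $m$-faces and $T_F=T$ for the $(m-1)$-faces.

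For a configuration, let $V$ be the closure of $I\setminus\bigcup\mathcal Q$. Suppose that $V\ne\emptyset$, and let $\lambda$ be the rank of $\gamma(V)\subset N_0$. We shall construct a configuration in which either $V$ is empty or the rank is smaller.

Choose $\rho>0$ such that the total load at scale $2\rho$ is less than $\kappa/3$ and
$$\max|\gamma-\sigma|+\rho<2r,\qquad 5\rho\le1/j(\lambda),\qquad \gamma(V)[\rho]\cap N_{\lambda+1}=\emptyset .$$
Take a grid which refines all cubes of $\mathcal Q$ and whose edge $a$ satisfies $\sqrt m\,a\operatorname{Lip}\gamma\le\rho$. Add to $\mathcal Q$ every cube $Q\subset V$ of this grid for which $\gamma(Q)[\rho]$ meets $N_\lambda$.

For each added cube, (2.3) gives $x\in D_{j(\lambda)}$ with $\operatorname{dist}(x,\gamma(Q))<2\rho$. Since $\gamma(Q)$ has diameter at most $\rho$, we have $\gamma(Q)[2\rho]\subset U(x,5\rho)$. We can therefore choose a label $\beta_Q$ with
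$$\ell_{2\rho}(\gamma,\partial Q,T_{\beta_Q})\le(5/2)^d\varepsilon\le\kappa/3 .$$

For an $m$-face $F$ of the grid, put $T_F=S$. For an $(m-1)$-face $F$, let $T_F$ be the union of the sets $T_{\beta_Q}$ over all old and new cubes with $F\subset\partial Q$, together with $T$ if $F\subset\partial I$. The old pairs contribute less than $\kappa/3$ to the load of any face, and at most two new cubes contribute to it. Hence $\ell_{2\rho}(\gamma,F,T_F)<\kappa$ for all $F$.

Lemma 2.1, with $\rho$ in place of $r$, now gives a mapping $\gamma'$. By subadditivity of the load, $\gamma'$ and the enlarged family form a configuration. Let $V'$ be its remaining set. Since $|\gamma'-\gamma|\le\rho$, our choice of the added cubes gives $\gamma'(V')\cap N_\lambda=\emptyset$. Thus $V'$ is empty or $\gamma'(V')$ has rank less than $\lambda$.

There is no infinite decreasing sequence of ordinals. After finitely many steps we therefore reach a configuration whose cubes cover $I$. For $\Phi=\varphi\circ\gamma$, conditions (2.2) and (2.4) then give
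$$\beta_Q\cdot\Phi(s)>0\quad(s\in\partial Q),\qquad s\cdot\Phi(s)<0\quad(s\in\partial I).\tag{2.5}$$

*Step 3: a fixed point.* Put $\Gamma(s)=\operatorname{co}\{\beta_Q : s\in Q\}$ and $\pi(y)=y/\max\{1,|y|_\infty\}$. The correspondence $y\mapsto\pi(y)+\Gamma(\pi(y))$ maps $2I$ into itself, has nonempty convex values, and has a closed graph. By Kakutani's theorem it has a fixed point $y$. For $s=\pi(y)$ we obtain $y-s=ts\in\Gamma(s)$ with $t\ge0$, where $t>0$ only if $s\in\partial I$.

If $s$ is interior to a cube $Q$, then $t=0$ and $\Gamma(s)=\{\beta_Q\}$, which is impossible. Otherwise $s$ lies on the boundary of every cube containing it. The first part of (2.5) then gives $ts\cdot\Phi(s)>0$. Hence $t>0$ and $s\in\partial I$, contrary to the second part. Q. E. D.

For $m=1$, Lemma 2.2 is close to the Darboux property of approximately continuous mappings [8] and to Federer's results on the measure-theoretic boundary [9, 4.5.11]. In equal dimensions, its predecessor is the fixed point theorem of Hamilton [10] and Stallings [11], in which a mapping is controlled only on the boundaries of small neighborhoods. We know of no earlier version for $2\le m<n$. The use of half-spaces follows Bich [12], and averaging over displacements goes back to Federer and Fleming [13]. The transfinite exhaustion is a classical device of Baire.

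## § 3. Nonlinear programming with discontinuous equality constraints in Banach spaces.

Let $X$ and $Y$ be real Banach spaces, let $A\subset X$, and let $B\subset Y$ be a closed convex cone with nonempty interior. For $f:X\to R$, $g:X\to Y$ and $h:X\to R^m$ with $m\ge1$, consider
$$\text{minimize } f(x)\quad\text{subject to}\quad x\in A,\quad g(x)\in B,\quad h(x)=0.\tag{P}$$

At a feasible point $\bar x$ we use three approximations:

- a continuous sublinear function $f_{\bar x}:X\to R$;
- a continuous, positively homogeneous mapping $g_{\bar x}:X\to Y$ which is $B$-convex, that is, $g_{\bar x}(u+v)-g_{\bar x}(u)-g_{\bar x}(v)\in B$;
- a continuous function $q(\alpha,u)$ on $R^m\times X$, positively homogeneous in $\alpha$ and sublinear in $u$.

If $h$ has a continuous linear differential $h_{\bar x}$, one takes $q(\alpha,u)=\alpha\cdot h_{\bar x}(u)$. The more general form is suggested by Ioffe [3]. The remainders are
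$$\omega_1(u)=[f(\bar x+u)-f(\bar x)-f_{\bar x}(u)]^++\operatorname{dist}\big(g(\bar x+u)-g(\bar x)-g_{\bar x}(u),\,B\big),$$
$$\omega_2(u)=\max_{|\alpha|=1}\,[\alpha\cdot h(\bar x+u)-q(\alpha,u)]^+ .$$

THEOREM 3.1. *Let $\bar x$ be a local solution of* (P), *and let $C$ be a convex set containing $\bar x$ such that*

(a) *every $x\in C$ with $g(x)\in B$ and $h(x)=0$ belongs to $A$.*

*Assume that each finite subset of $C-\bar x$ lies in a subspace $E$ of finite dimension $n>m$, spanned by vectors of $C-\bar x$, on which*

(b) *$\omega_1(u)=o_{n-m}(|u|)$ and $\omega_2(u)=o_{n-m+1}(|u|)$;*

(c) *the mapping $\varphi(u)=h(\bar x+u)$, $u\in E$, vanishes at $\mathcal H^{n-m}$-almost all of its essential zeros near $0$.*

*Then there are $\bar\eta\in R$, $\bar y^*\in Y^*$ and $\bar\alpha\in R^m$, not all zero, such that*
$$\bar\eta\ge0,\qquad \bar y^*\le0\ \text{ on }B,\qquad \bar y^*(g(\bar x))=0,\tag{3.1}$$
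$$\bar\eta f_{\bar x}(u)+\bar y^*(g_{\bar x}(u))+q(\bar\alpha,u)\ge0\quad\text{for all }u\in\overline{\operatorname{cone}}\,(C-\bar x).\tag{3.2}$$
*Condition* (c) *holds, in particular, if $\varphi$ is $(n-m+1)$-approximately continuous at $\mathcal H^{n-m}$-almost every point near $0$.*

PROOF. The last assertion was noted after Definition 2.2. Put $K=\bigcup_{t>0}t(C-\bar x)$ and
$$M=\{u\in K : f_{\bar x}(u)<0,\ \ g(\bar x)+g_{\bar x}(u)\in\operatorname{int}B\}.$$
Both sets are convex. We first show that there is $s_0\in\partial I$ such that
$$q(s_0,u)\ge0\quad\text{for all }u\in M.\tag{3.3}$$

Suppose not. By compactness there are $u_1,\dots,u_l\in M$ such that the open sets $\{s : q(s,u_i)<0\}$ cover $\partial I$. Take a subordinate Lipschitz partition of unity $\{p_i\}$ on $\partial I$, and define
$$\sigma(\tau s)=(1-\tau)u_1+\tau\sum_ip_i(s)u_i\qquad(s\in\partial I,\ 0\le\tau\le1).$$
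Then $\sigma:I\to M$ is Lipschitz, and $q(s,\sigma(s))<0$ on $\partial I$.

Choose a subspace $E$ as in the hypothesis which contains $u_1,\dots,u_l$, and identify it with $R^n$. The convex set $C_E=(C-\bar x)\cap E$ contains $0$ and spans $E$, so it has an interior point $w$. Add a small positive multiple of $w$ to $\sigma$. This preserves the above properties and puts $\sigma(I)$ in the interior of a positive multiple of $C_E$.

By compactness there are $r,\theta>0$ such that $N=\sigma(I)[2r]\subset E$ lies in a positive multiple of $C_E$ and
$$f_{\bar x}(u)\le-\theta,\qquad g(\bar x)+g_{\bar x}(u)+y\in B\qquad(u\in N,\ \|y\|\le\theta),\tag{3.4}$$
$$q(s,u)\le-\theta|s|\qquad(s\in\partial I,\ u\in E,\ |u-\sigma(s)|\le2r).\tag{3.5}$$

For small $t>0$ we have $tN\subset C_E$. Let $S_t$ consist of the points $v\in tN$ with $\omega_1(v)\ge\theta t$, together with the essential zeros of $\varphi$ in $tN$ which are not zeros. Let $T_t=\{v\in tN : \omega_2(v)\ge\theta t\}$. Since $N$ is bounded, (b) and (c) give
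$$\mathcal H^{n-m}_\infty(S_t)=o(t^{n-m}),\qquad \mathcal H^{n-m+1}_\infty(T_t)=o(t^{n-m+1}).$$
If $s\in\partial I$, $|v-t\sigma(s)|\le2tr$ and $v\notin T_t$, then (3.5) gives
$$s\cdot\varphi(v)\le q(s,v)+|s|\,\omega_2(v)<0 .$$
Thus, for all small $t$, Lemma 2.2 applies to $t\sigma$, $tr$, $S_t$ and $T_t$. It gives an essential zero $tu\in tN\setminus S_t$.

Put $x=\bar x+tu\in C$. By the definition of $S_t$, we have $h(x)=0$ and $\omega_1(tu)<\theta t$. By (3.4), $f(x)<f(\bar x)$. Moreover, for some $b\in B$ and $\|y\|<\theta$,
$$g(x)=(1-t)g(\bar x)+t\big(g(\bar x)+g_{\bar x}(u)+y\big)+b\in B .$$
By (a), $x$ is feasible. Since $t$ is arbitrarily small, this contradicts local optimality, and (3.3) is proved.

Now let $W$ be the set of triples $(a,y,b)\in R\times Y\times R$ for which some $u\in K$ satisfies
$$a>f_{\bar x}(u),\qquad g(\bar x)+g_{\bar x}(u)-y\in\operatorname{int}B,\qquad b>q(s_0,u).$$
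This set is nonempty, open and convex. By (3.3), it does not contain the origin. Hence some nonzero continuous functional $(\bar\eta,\bar y^*,\mu)$ is nonnegative on $W$. The form of $W$ shows that $\bar\eta\ge0$, $\mu\ge0$, $\bar y^*\le0$ on $B$, and
$$\bar\eta f_{\bar x}(u)+\bar y^*\big(g(\bar x)+g_{\bar x}(u)\big)+\mu\, q(s_0,u)\ge0\qquad(u\in K).$$
Taking $u=0$ and recalling that $g(\bar x)\in B$, we obtain $\bar y^*(g(\bar x))=0$. With $\bar\alpha=\mu s_0$, inequality (3.2) follows by continuity. Q. E. D.

We now compare Theorem 3.1 with the earlier rules. If $h$ is continuous near $\bar x$ and the remainders are $o(|u|)$ on finite-dimensional subspaces, then (b) and (c) hold on every $E$. In this case the requirement $n>m$ can always be met by adding dummy variables.

Under the hypotheses of [1, Theorem 3.1], condition (a) holds for $C=\operatorname{co}(A\cap\tilde N)$, where $\tilde N$ is the neighborhood in the definition of local relative convexity. The cone $P(A,\bar x)$ used there is contained in the cone of (3.2), and (b) follows from [1, Lemma 2.2]. So that theorem, with continuity of $h$ supplied, is a special case of ours.

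The Fritz John rules with equality constraints in [2], [4] and [5] are also special cases, once inactive inequalities are discarded. The rule of [3] is obtained by using Michel–Penot derivatives, with $q(\alpha,u)=\sum_ih_i^\diamond(\bar x;\alpha_iu)$. We make no claim about infinitely many equations. If $q(\alpha,u)=\alpha\cdot h_{\bar x}(u)$, $C$ is as above, and the assumption (RA) of [1] holds, the argument of [1, Theorem 3.3] gives $\bar\eta>0$ without change.

The dimension $n-m+1$ is the exact limit for approximate continuity.

THEOREM 3.2. *Let $1\le m<n$ and $0<e\le n$. Consider the problems* (P) *in $X=R^n$ in which $A$ is convex with nonempty interior, $f$, $g$ and $h$ are Fréchet differentiable at a local solution $\bar x$, and $h$ is $e$-approximately continuous at every point. Nonzero multipliers satisfying* (3.1) *and* (3.2), *with $C=A$ and the Fréchet derivatives, exist for all these problems if and only if*
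$$e\le n-m+1 .$$
*Moreover, the null set in condition* (c) *cannot be replaced by a set of locally finite $\mathcal H^{n-m}$-measure.*

PROOF. If $e\le d=n-m+1$, apply Theorem 3.1 with $E=R^n$.

For the other assertions, write $x=(w,y,z)\in R\times R^{m-1}\times R^{n-m}$, where $|y|=0$ if $m=1$. Put $\chi(w,y)=(1-|y|/w^2)^+$ for $w>0$, and $\chi(w,y)=0$ for $w\le0$. Let $A=R^n$, $B=(-\infty,0]$, $g\equiv-1$, and
$$f(x)=z_1,\qquad h(x)=\big(w-|z|^2+2|z|^2\chi(w,y),\ y\big).$$
On the plane $y=0$, the first component of $h$ is $w+|z|^2$ for $w>0$ and $w-|z|^2$ for $w\le0$. So the origin is the only feasible point. The Fréchet derivative of $h$ at the origin is $x\mapsto(w,y)$. Condition (3.1) forces $\bar y^*=0$, and (3.2) then forces $\bar\eta=0$ and $\bar\alpha=0$.

The mapping $h$ is continuous outside the $(n-m)$-dimensional plane $\{w=0,\ y=0\}$. This proves the last assertion.

Let $x_0$ lie in that plane. Outside the set $\{w>0,\ |y|<w^2\}$, which does not contain $x_0$, the mapping $h$ agrees with a polynomial mapping. The part of this set in $U(x_0,r)$ lies within distance $r^2$ of the $d$-dimensional plane $y=0$. It is therefore covered by $O(r^{-d})$ balls of radius $2r^2$. Its $e$-dimensional content is $O(r^{2e-d})$, which is $o(r^e)$ if $e>d$. For such $e$, the mapping $h$ is $e$-approximately continuous everywhere. Q. E. D.

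The following example shows that Theorem 3.1 cannot be obtained by finding a surface on which $h$ is continuous. Let $e_1$ be a unit vector of $R^m$. Let $\psi_0$ be a sum of continuous bumps of height $1$, supported in the disjoint balls with centers $2^{-i}e_1$ and radii $4^{-i-1}$, $i\ge1$. Put $\psi=\sum_l2^{-l}\psi_0(\cdot-y_l)$, where the $y_l$ are distinct and dense in $R^m$. Then $\psi$ is $1$-approximately continuous everywhere and discontinuous at each $y_l$. Define
$$h(y,z)=y+|z|^2\psi(y)e_1,\qquad(y,z)\in R^m\times R^{n-m}.$$
This mapping is differentiable at the origin. It is $(n-m+1)$-approximately continuous everywhere, because the product of a $1$-sparse set with $R^{n-m}$ is $(n-m+1)$-sparse. On the other hand, suppose that the restriction of $h$ to a compact set $K\subset\{z\ne0\}$ is continuous. Then the restriction of $\psi$ to the projection of $K$ in $R^m$ is continuous, so this projection has no interior point.

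## § 4. Some applications.

We verify condition (c) for two classes of discontinuous mappings. Let $X=R^n$, $n>m$ and $d=n-m+1$.

Both verifications use the same standard covering estimate. Let $0<e<d$, and let $\mu$ be a finite positive measure such that
$$\mu(U(x,r))=o(r^e)\quad\text{as }r\to0.\tag{4.1}$$
Fix $\delta>0$, and let $\nu$ be the restriction of $\mu$ to $U(x,2r)$. By Vitali's covering lemma, the inequality
$$\nu(U(y,\rho))\le\delta\,r^{e-d}\rho^d\quad\text{for all }\rho>0\tag{4.2}$$
holds for all $y$ outside a set of $d$-dimensional content at most
$$5^d\delta^{-1}r^{d-e}\mu(U(x,2r))=o(r^d).$$
Below, $c$ denotes constants independent of $r$ and $\delta$.

First we consider constraints given by potentials. Suppose that
$$h_i(y)=k_i(y)+\int|y-z|^{-e}\,d\mu_i(z)\qquad(i=1,\dots,m)\tag{4.3}$$
wherever all these integrals converge absolutely. Here the $k_i$ are continuous and the $\mu_i$ are finite signed measures. Put $\mu=\sum|\mu_i|$, and let $x$ be a point of absolute convergence. Then (4.1) holds at $x$.

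For $y\in U(x,r)$ and $z\notin U(x,2r)$ we have $|y-z|\ge|x-z|/2$. By dominated convergence, the part of each integral over $R^n\setminus U(x,2r)$ tends to the value of the whole integral at $x$ as $r\to0$, uniformly in $y\in U(x,r)$. If $y$ also satisfies (4.2), summation over dyadic annuli about $y$ gives
$$\int|y-z|^{-e}\,d\nu(z)\le c\,\delta ,$$
since $d>e$. Hence $h$ is $d$-approximately continuous at $x$. This gives the following result.

THEOREM 4.1. *Let $\bar x$ be a local solution of* (P) *in $R^n$, $n>m$. Suppose that* (a) *holds for a convex set $C\ni\bar x$ with nonempty interior and that* (b) *holds on $R^n$. Let $h$ be given by* (4.3), *where $0<e<n-m+1$ and the integrals converge absolutely $\mathcal H^{n-m}$-almost everywhere near $\bar x$. Then there are nonzero multipliers satisfying* (3.1) *and* (3.2).

For $n\ge3$ and $e=n-2$, this covers one or two constraints given by Newtonian potentials which are finite but need not be continuous.

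Next let $h\in W^{\vartheta,p}(R^n;R^m)$, where $0<\vartheta\le1$, $p\ge1$ and $m-1<\vartheta p\le m$. Write $h_U$ for the mean of $h$ over a ball $U$. We take a representative such that $h(y)=\lim_{r\to0}h_{U(y,r)}$ whenever this limit exists, and $h(y)=0$ whenever these means accumulate at $0$. The precise representative of [14] is of this kind. Put $e=n-\vartheta p$, and let $\mu$ be the energy measure, whose density at $y$ is
$$|\nabla h(y)|^p\quad\text{if }\vartheta=1,\qquad \int\frac{|h(y)-h(z)|^p}{|y-z|^{n+\vartheta p}}\,dz\quad\text{if }\vartheta<1 .$$
By Poincaré's inequality, the mean oscillation of $h$ on a ball $U$ of radius $\rho$ is at most $c(\rho^{-e}\mu(U))^{1/p}$.

Suppose that (4.1) holds at $x$, and let $y\in U(x,r)$ satisfy (4.2). For $\rho\le r$, the mean oscillation on $U(y,\rho)$ is at most $c\,\delta^{1/p}(\rho/r)^{(d-e)/p}$. Summing over dyadic radii, we find that the means at $y$ converge and that $|h(y)-h_{U(y,r)}|\le c\,\delta^{1/p}$. Poincaré's inequality on $U(x,2r)$ then gives
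$$|h(y)-h_{U(x,2r)}|\le c\,\delta^{1/p}+o(1)\qquad(r\to0),$$
uniformly in such $y$.

If $h(x)\ne0$, the vectors $h_{U(x,2r)}$ stay away from $0$ for small $r$. Choose $\delta$ small, and take $\beta$ in Definition 2.2 to be the direction of $h_{U(x,2r)}$. We obtain $\Delta(x)=0$. Hence $h$ vanishes at each essential zero where (4.1) holds, and Theorem 3.1 yields our last result.

THEOREM 4.2. *Let $\bar x$ be a local solution of* (P) *in $R^n$, $n>m$, with* (a) *and* (b) *satisfied as in Theorem 4.1. Let $h\in W^{\vartheta,p}(R^n;R^m)$ be represented as above, where $0<\vartheta\le1$, $p\ge1$ and $m-1<\vartheta p\le m$. Suppose that its energy measure satisfies $\mu(U(x,r))=o(r^{n-\vartheta p})$ at $\mathcal H^{n-m}$-almost every $x$ near $\bar x$. Then there are nonzero multipliers satisfying* (3.1) *and* (3.2).

For $\vartheta p=m$, the condition on the energy holds automatically, by the density theorem for integrable functions [14, § 2.4.3].
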